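# ONE AVERAGING IDENTITY FOR MIXED AND BEHAVIORAL STRATEGIES IN MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents in a mean field game can randomize at every step, or they can each draw one deterministic policy at the start. Anonymous (2027) shows that the two models have the same mean fields, deviations and equilibria. We prove this equivalence in full by averaging the equations of a single agent once. The conversions between the two models both satisfy the same identity, so one calculation covers both directions, for the population and for a deviating agent. The proof uses no outside theorem and no regularity assumption. We also derive the two finite-population theorems of that paper from one estimate.

## 1 INTRODUCTION

**Background.** Mean field games (MFGs) describe large populations whose members interact through the distribution of their states (Lasry & Lions, 2007; Huang et al., 2006). The usual model gives all agents one behavioral policy. Anonymous (2027), which we call *the source paper*, instead equips the population with a distribution over pure policies. Its central result is that the two models are equivalent (Theorems 1–2 and Corollaries 1–3 there).

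The source paper runs one induction for each direction and then adapts both to a deviating agent. The apparent obstacle is feedback: converting a strategy might change the mean field, which would change the dynamics. We avoid comparing two evolving populations. In both directions we start from the flow of the *mixed* population and average the equations of its members. The result is the equation that defines the behavioral flow.

**Research Questions.**

- **RQ1: One Calculation.** Do the two directions, the deviating agent and the feedback need separate arguments?
- **RQ2: Finite Populations.** Do assigned and sampled pure policies need separate estimates?

**Contributions.** The answer to both questions is no.

1. **A Single Proof of Equivalence:** Appendix A.1 proves the whole equivalence from identity (★) below. It keeps the source paper's conversion maps, lets transitions depend on the mean field, and treats action-dependent rewards directly.
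2. **A Single Finite-Agent Estimate:** Appendix A.2 recovers Theorems 3 and 4 of the source paper together. The equivalence does not depend on this part.

## 2 RELATED WORK

**Randomization in Decision Processes.** Both conversions are classical. Drawing all actions independently in advance is the construction of Kuhn (1953); see Feinberg (1996) for decision processes. Replacing a control rule by the conditional law of its action given the current state is due to Derman & Strauch (1966); see also Puterman (1994, Theorem 5.5.1) and Laroche et al. (2022). The Derman–Strauch argument is the closest predecessor of ours, and our averaging step is their one-step calculation applied to a mixture.

**Markov Policies in MFGs.** Lacker (2015) obtains Markovian equilibria in continuous time by matching marginals. Perrin et al. (2020) average policies with visitation weights. Guo et al. (2022) characterize equilibria by occupation measures, an approach also presented by Guo & Laurière (2026). Distributions over pure policies appear in Campi & Fischer (2022) and Muller et al. (2022).

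**Earlier Routes to the Equivalence.** The shortest route we know through this literature freezes the mean field and has three parts. It applies Derman–Strauch in one direction, compares trajectory laws as in Kuhn's theorem in the other, and then transfers the fixed-point property between the models.

Our proof drops the trajectory comparison. The product construction already satisfies the hypothesis of the Derman–Strauch calculation, by a factorization that the source paper uses inside its second induction. The transfer of the fixed point then reduces to one substitution, the same for both directions.

## 3 MEAN FIELD GAMES: FROM TWO MODELS TO ONE IDENTITY

*Notation:* The state set $\mathcal X$, action set $\mathcal U$ and time set $\mathcal T=\{0,\dots,T-1\}$ are finite. A *flow* is a sequence $\mu\in\mathcal P(\mathcal X)^{\mathcal T}$ starting from the given initial law $\mu_0$. Transitions $p_t(\cdot\mid x,u,m)$ and rewards $r_t(x,u,m)$ may depend arbitrarily on $m\in\mathcal P(\mathcal X)$. The set of behavioral policies $\pi_t(u\mid x)$ is $\Pi$. A pure policy $f\in\Pi_{\rm pure}$ is an element of $\Pi$ whose entries are $0$ or $1$, and $f_t(x)$ denotes the action it selects. The set of mixed strategies is $\mathcal S=\mathcal P(\Pi_{\rm pure})$.

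### 3.1 Behavioral MFGs

An agent who uses $\pi\in\Pi$ in a given flow $\mu$ has state laws and payoff

$$\nu^\pi_0=\mu_0,\qquad \nu^\pi_{t+1}=\sum_{x,u}\nu^\pi_t(x)\,\pi_t(u\mid x)\,p_t(\cdot\mid x,u,\mu_t), \tag{1}$$

$$J(\pi,\mu)=\sum_{t,x,u}\nu^\pi_t(x)\,\pi_t(u\mid x)\,r_t(x,u,\mu_t). \tag{2}$$

The laws $\nu$ are always computed in the flow $\mu$ under discussion. When everyone uses $\pi$, the population follows the flow $\mu=\Lambda(\pi)$ defined by

$$\mu_{t+1}=\sum_{x,u}\mu_t(x)\,\pi_t(u\mid x)\,p_t(\cdot\mid x,u,\mu_t). \tag{3}$$

**Definition 1.** *A policy $\pi$ is a mean field Nash equilibrium (MFNE) if it maximizes $J(\cdot,\Lambda(\pi))$ over $\Pi$.*

### 3.2 Mixed-Strategy MFGs

An agent who draws $f\sim\sigma$ once and follows it in the flow $\mu$ has state laws and payoff

$$\nu^\sigma_t=\mathbb E_{f\sim\sigma}\big[\nu^f_t\big],\qquad \mathcal J(\sigma,\mu)=\mathbb E_{f\sim\sigma}\big[J(f,\mu)\big]. \tag{4}$$

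The population flow $\mu=\bar\Lambda(\sigma)$ is defined by $\mu_t=\nu^\sigma_t$. This is a forward recursion, because for $t\ge1$ the law $\nu^\sigma_t$ involves only $\mu_0,\dots,\mu_{t-1}$. Expanding $\nu^f_t$ by (1) gives equation (3) of the source paper.

**Definition 2.** *A strategy $\sigma$ is a strategy MFNE (SMFNE) if it maximizes $\mathcal J(\cdot,\bar\Lambda(\sigma))$ over $\mathcal S$.*

### 3.3 Conversions and the Common Identity

**The Two Conversions.** The source paper turns a mixed strategy into the policy

$$\zeta(\sigma)_t(u\mid x)=\frac{\mathbb E_{f\sim\sigma}[\nu^f_t(x)\,f_t(u\mid x)]}{\nu^\sigma_t(x)},\qquad\text{computed in }\mu=\bar\Lambda(\sigma), \tag{5}$$

with an arbitrary action law wherever the denominator is zero. It turns a policy into the product measure

$$\zeta^{-1}(\pi)(f)=\prod_{t,x}\pi_t(f_t(x)\mid x). \tag{6}$$

We use $\zeta^{-1}$ only as a name for (6). We call $\sigma$ and $\pi$ *associated* if $\pi=\zeta(\sigma)$ or $\sigma=\zeta^{-1}(\pi)$.

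**The Identity.** The proof uses just one property of these conversions:

$$\mathbb E_{f\sim\sigma}\big[\nu^f_t(x)\,f_t(u\mid x)\big]=\nu^\sigma_t(x)\,\pi_t(u\mid x)\qquad\text{for all }t,x,u. \tag{★}$$

It says that a fraction $\pi_t(u\mid x)$ of the agents in state $x$ at time $t$ play $u$.

### 3.4 Equivalence of the Two Models

**Theorem 1 (Population flows).** *If $\sigma$ and $\pi$ are associated, then $\bar\Lambda(\sigma)=\Lambda(\pi)$. In particular, $\bar\Lambda(\mathcal S)=\Lambda(\Pi)$.*

**Theorem 2 (Deviations).** *In every flow $\mu$,*

$$\big\{(\nu^\sigma,\mathcal J(\sigma,\mu)):\sigma\in\mathcal S\big\}=\big\{(\nu^\pi,J(\pi,\mu)):\pi\in\Pi\big\}.$$

**Corollary 1 (Equilibria and values).** *Associated $\sigma$ and $\pi$ have the same payoff and the same best-response payoff in their common flow. Hence $\sigma$ is an SMFNE if and only if $\pi$ is an MFNE.*

Our Theorem 1 is Theorem 1 and Corollary 1 of the source paper. Our Theorem 2, applied in the common population flow, gives its Theorem 2. Our Corollary 1 gives its Corollaries 2 and 3.

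For the finite-population consequences, consider $N$ agents with independent initial states of law $\mu_0$ and policies $\underline\pi\in\Pi^N$. Given the past, they act and move independently, with the empirical state law $\mu^N_t$ as the last argument of $p_t$ and $r_t$. Let $J^i(\underline\pi)$ be the expected total reward of agent $i$. A profile is *$\varepsilon$-Nash* if no agent gains more than $\varepsilon$ by switching to another policy in $\Pi$.

**Theorem 3 (Pure profiles for $N$ agents).** *Let $p$ and $r$ be Lipschitz in the mean field, and let $\sigma$ be an SMFNE supported on $K$ policies. There is a constant $C$, depending only on the MFG, such that:*

1. *Assigning each $f$ to $\lfloor N\sigma(f)\rfloor$ or $\lceil N\sigma(f)\rceil$ agents, with total $N$, gives a $C(N^{-1/2}+K/N)$-Nash profile.*
2. *For $\delta\in(0,1)$, drawing the $N$ policies independently from $\sigma$ gives a $C\sqrt{(1+\log(1/\delta))/N}$-Nash profile with probability at least $1-\delta$.*

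### 3.5 Insufficiency of the Deviator's Own Flow

To convert a deviation $\hat\sigma$, we solve (★) in the flow of the *population*. Appendix A.2 of the source paper writes $\zeta(\hat\sigma)$ at this point. Read literally, that uses the deviator's own flow $\bar\Lambda(\hat\sigma)$, which can give the wrong policy.

**Counterexample 1.** Take $\mathcal X=\mathcal U=\{0,1\}$, $T=4$, $\mu_0=\delta_0$ and $p(1\mid x,u,m)=u\,m(0)$. Let the population always play $0$, so that a deviator's next state equals its action. Let $\hat\sigma$ mix "always $0$" and "always $1$" equally. This deviator is in state $1$ at time $3$ with probability $1/2$.

For $\hat\pi=\zeta(\hat\sigma)$, formula (5) gives

$$\hat\pi_0(1\mid0)=\tfrac12,\qquad \hat\pi_1(1\mid x)=x,\qquad \hat\pi_2(1\mid1)=1,\qquad \hat\pi_2(1\mid0)=\tfrac13.$$

Against the same population, $\hat\pi$ is in state $1$ at time $3$ with probability $\frac12+\frac12\cdot\frac13=\frac23$.

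## 4 DISCUSSION AND CONCLUSION

Once the flow is given, the dynamics and the payoff are linear in the joint law of state and action. Identity (★) factors that law, and it holds by division for one conversion and by independence for the other. These ingredients are classical. The simplification lies in using one calculation for every part of the equivalence. The only induction left is the fact that a forward recursion determines its solution. We do not address the source paper's learning algorithms.

## AI USE STATEMENT

An AI model wrote this note, including its proofs.

## A APPENDIX: DETAILED PROOFS

### A.1 Proof of the Equivalence (Theorems 1 and 2, Corollary 1)

*Proof.* **Step 1: Solving (★).** Fix any flow $\mu$.

Given $\sigma$, the left side of (★) is nonnegative and sums over $u$ to $\nu^\sigma_t(x)$. Dividing by $\nu^\sigma_t(x)$ therefore gives a policy $\pi$ that satisfies (★). Where $\nu^\sigma_t(x)=0$, both sides vanish for any action law. When $\mu=\bar\Lambda(\sigma)$, this policy is $\zeta(\sigma)$.

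Given $\pi$, take $\sigma=\zeta^{-1}(\pi)$. Then $f_t$ has mean $\pi_t$ and is independent of $f_0,\dots,f_{t-1}$, which determine $\nu^f_t$. So (★) holds.

**Step 2: Averaging.** Suppose $\sigma,\pi,\mu$ satisfy (★). Write (1) and (2) for a pure policy $f$, average over $f\sim\sigma$, and apply (★):

$$\nu^\sigma_{t+1}=\sum_{x,u}\nu^\sigma_t(x)\,\pi_t(u\mid x)\,p_t(\cdot\mid x,u,\mu_t), \tag{7}$$

$$\mathcal J(\sigma,\mu)=\sum_{t,x,u}\nu^\sigma_t(x)\,\pi_t(u\mid x)\,r_t(x,u,\mu_t). \tag{8}$$

Since $\nu^\sigma_0=\mu_0$, equation (7) is the recursion (1) that defines $\nu^\pi$. Thus $\nu^\sigma=\nu^\pi$, and (8) becomes $\mathcal J(\sigma,\mu)=J(\pi,\mu)$. Step 1 supplies such a $\pi$ for every $\sigma$ and such a $\sigma$ for every $\pi$. This proves Theorem 2.

**Step 3: Substitution.** Let $\sigma$ and $\pi$ be associated, in either direction, and take $\mu=\bar\Lambda(\sigma)$. Then (★) holds by Step 1, and $\nu^\sigma=\mu$ by definition. So (7) is the recursion (3) that defines $\Lambda(\pi)$. This proves Theorem 1.

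In this common flow, the payoffs agree by Step 2 and the best-response payoffs agree by Theorem 2. This proves Corollary 1. □

### A.2 Proof of the Finite-Agent Bounds (Theorem 3)

We use the standard coupling with independent copies (Sznitman, 1991). We also use the inequality of Hoeffding (1963): the average of $N$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2Ns^2}$.

*Proof.* Let $\|\cdot\|$ be total variation distance, $L$ a common Lipschitz constant of $p$ and $r$, and $R$ a bound on $|r|$. Fix $\mu=\bar\Lambda(\sigma)$. For any profile $\underline\pi\in\Pi^N$, set

$$b=\max_t\Big\|\frac1N\sum_j\nu_t^{\pi^j}-\mu_t\Big\|,\qquad a=b+\sqrt{|\mathcal X|/N}.$$

**Step 1: Coupling.** Give each agent $x^j$ a copy $y^j$ that has the same initial state and policy, but moves with $\mu_t$ in place of $\mu^N_t$. When $x^j_t=y^j_t$, the two take the same action and their transitions are maximally coupled. They then separate with conditional probability at most $L\|\mu^N_t-\mu_t\|$. Otherwise they act and move independently. Different pairs are updated independently given the past.

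The conditional law of each copy's update depends only on that copy's state. So the copies are independent, and $y^j_t$ has law $\nu^{\pi^j}_t$. The coordinates of their empirical law have variances summing to at most $1/N$. By Cauchy–Schwarz, that empirical law has expected distance at most $a$ from $\mu_t$.

Put $d_t=\max_j\mathbb P(x^j_t\ne y^j_t)$ and $e_t=\mathbb E\|\mu^N_t-\mu_t\|$. Then

$$d_0=0,\qquad e_t\le a+d_t,\qquad d_{t+1}\le d_t+Le_t.$$

Hence $a+d_t\le(1+L)^ta$, which bounds both $d_t$ and $e_t$. The expected rewards of an agent and its copy at time $t$ differ by at most $2Rd_t+Le_t$. With $C_0=T(2R+L)(1+L)^T$, we obtain

$$|J^i(\underline\pi)-J(\pi^i,\mu)|\le C_0\,a\qquad\text{for every }i. \tag{9}$$

**Step 2: Deviations.** Since $\sigma$ is an SMFNE, Theorem 2 gives $\mathbb E_{f\sim\sigma}[J(f,\mu)]=\sup_{\pi\in\Pi}J(\pi,\mu)$. So every $f$ in the support of $\sigma$ attains this supremum.

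Take a profile of such policies. A unilateral deviation changes $b$ by at most $1/N$. Applying (9) before and after the deviation shows that the profile is $\varepsilon$-Nash with

$$\varepsilon=2C_0\Big(b+\sqrt{|\mathcal X|/N}+1/N\Big). \tag{10}$$

**Step 3: Choosing the Profile.** Recall that $\mu_t=\sum_f\sigma(f)\nu^f_t$.

A rounding with total $N$ exists, because the floors sum to at most $N$ and the ceilings to at least $N$. It changes each of the $K$ weights by at most $1/N$, so $b\le K/N$.

Under sampling, for each $(t,x)$ the variables $\nu^{\pi^j}_t(x)$ are independent, lie in $[0,1]$ and have mean $\mu_t(x)$. Hoeffding's inequality and a union bound over $(t,x)$ give, with probability at least $1-\delta$,

$$b\le\frac{|\mathcal X|}{2}\sqrt{\frac{\log(2T|\mathcal X|/\delta)}{2N}}.$$

Inserting these two bounds into (10) proves both claims. □
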